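# Hyper-Minrank with Limited Coupling: The Worst-Case Cost of Listening to Fewer Senders in Scalar Linear Index Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyper-minrank of Khalesi and Elia is the optimal length of a binary scalar linear multi-sender index code. Its coupled hyperedges describe interference cancellation across senders. Each hyperedge involves at most two senders, but the hyperedges of one receiver may together involve all $N$. We ask what is lost when they may involve only $t$.

Let $\gamma(N,t)$ be the worst-case factor by which the optimal binary scalar linear length grows under this restriction. The number of receivers is unrestricted, and the designer chooses the $t$ senders of each receiver. We prove that $\gamma(N,t)=(\frac12+o(1))N$ whenever $t=o(N/\log^3N)$, so in the worst case this many senders are asymptotically no better than one. When $t$ is at least a fixed fraction of $N$, we prove that $\gamma(N,t)=\Theta(1+g/\log(2+g))$, where $g=(N-t)^2/N$. Listening to half of the senders therefore costs a factor $\Theta(N/\log N)$, and the cost is bounded exactly when each receiver ignores $O(\sqrt N)$ senders. Finally, if every message is stored at no more than $d$ senders, for fixed $d\ge2$, the worst-case factor is $\Theta_d(\min\{N,(N/t)^{d-1}\})$ for all $t$.

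## I. Introduction

In *index coding*, introduced by Birk and Kol [1], a sender uses the side information of its receivers to shorten a broadcast. Bar-Yossef *et al.* [2] identified the optimal scalar linear length with the minrank of the side-information graph. In *multi-sender index coding* [3], [4], the messages are spread over several senders, possibly with overlap. Rank formulations of the linear problem were given by Li, Ong and Johnson [5] and by Kim and No [6]. Khalesi and Elia [7] expressed the optimum as the *hyper-minrank* of a side-information hypergraph.

The distinctive objects in [7] are the *coupled hyperedges*. Such a hyperedge records that a receiver removes an unknown message by adding the transmissions of two senders that store it. The main theorem of [7] shows that these pairwise cancellations describe every scalar linear code. It places no limit on how many senders the cancellations of one receiver tie together, and this is the number of links that the receiver must monitor. Can it be kept small without making the code much longer?

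The closest earlier work treats the case of one sender per receiver in *embedded index coding*, where the receivers are also the senders. Porter and Wootters [8] call such codes *task-based*. Haviv [9] proved that for graphs of minrank $k$ their length is $O(k^2)$, and that this is attained on graphs with $2^{\Theta(k)}$ nodes, even by comparison with nonlinear task-based codes. Kim and No [6] consider cellular networks in which some receivers hear only a prescribed subset of the senders. Locally decodable index codes [10] and limited-access schemes [11] restrict the number of *symbols* that a receiver reads from a single sender. We know of no earlier determination of the worst-case cost of a limit $t\ge2$ on the number of *senders*.

**Our results.** All results concern scalar linear codes over $\mathbb F_2$, as in [7], and the worst case is taken over instances with any number of receivers. Let $\gamma(N,t)$ be the largest factor by which the optimal length can grow when each receiver may use only $t$ of the $N$ senders. Theorems 1 and 2 give the following values.

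| Senders per receiver | $\gamma(N,t)$ |
|---|---|
| $t=o(N/\log^3N)$ | $(\frac12+o(1))N$ |
| $t=\lfloor\tau N\rfloor$, fixed $0<\tau<1$ | $\Theta(N/\log N)$ |
| $t=N-\lfloor N^{\alpha}\rfloor$, fixed $\frac12<\alpha<1$ | $\Theta(N^{2\alpha-1}/\log N)$ |
| $t=N-O(\sqrt N)$ | $\Theta(1)$ |

For $t$ between $N/\log^3N$ and $o(N)$ we do not determine the order. Our bounds there differ by a factor $O(\log N)$.

*Methods.* The upper bounds treat two kinds of messages separately. Heavily replicated messages are relayed jointly by their holders, using the Vandermonde construction of communication-efficient gradient coding [12]. Lightly replicated messages are served through covering designs [13].

The lower bounds use a multi-sender version of the universal minrank graph of Peeters [14], which is also the basis of [9]. The arguments of [9] analyze each sender separately, and this is no longer possible once senders can cancel each other's interference. We prove instead a rigidity lemma, which turns the dimension of a space of transmissions into a bound on the set of senders whose messages can appear in a decoding equation. Its proof uses a union bound over low-dimensional spaces, in the spirit of [15]. We also use a peeling step of the kind familiar from code sparsification [16].

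**Summary of main contributions:**

- **Few senders per receiver.** The cost $(N+1)/2$ of using no coupled hyperedges is asymptotically unavoidable for all $t=o(N/\log^3N)$ (Theorem 1).
- **Many senders per receiver.** We determine the order of the cost whenever $t$ is at least a fixed fraction of $N$, including the logarithmic factor and the threshold $N-t\asymp\sqrt N$ (Theorem 2).
- **Bounded replication.** For each fixed bound $d\ge2$ on the number of copies of a message, we determine the order of the cost for all $t$. We also find the leading constant when $t$ and the cost are both $o(N)$ (Theorem 3).

**Paper organization.** Section II gives the model and states the theorems. Section III proves the upper bounds and Section IV the lower bounds. Section V concludes, and the Appendix works through an example.

*Notations.* We write $[n]=\{1,\dots,n\}$ and $\mathbb F=\mathbb F_2$. For subspaces $V_1,\dots,V_N$ and $U\subseteq[N]$, we put $V_U=\sum_{n\in U}V_n$ and $V=V_{[N]}$. For a family of sets $\mathcal F$, the union of its members is $\bigcup\mathcal F$. Subscripts on $O$ and $\Theta$ list the parameters on which the constants may depend.

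## II. Problem Formulation and Main Results

There are $K$ one-bit messages $x_1,\dots,x_K$ and $N$ senders. Message $k$ is stored at a nonempty set of senders $\mathcal M(k)\subseteq[N]$, which we call its *type*. Receiver $k$ wants $x_k$ and knows the messages indexed by $\mathcal R(k)\subseteq[K]\setminus\{k\}$.

**Definition 1** (Side-information hypergraph [7]). The hypergraph $\mathcal G$ has the following hyperedges at receiver $k$:

1. a *demand* hyperedge $(k,k,n,n)$ for each $n\in\mathcal M(k)$;
2. a *cached-data* hyperedge $(k,k',n,n)$ for each $k'\in\mathcal R(k)$ and $n\in\mathcal M(k')$;
3. a *coupled* hyperedge $(k,k',n,n')$ for each $k'\notin\mathcal R(k)\cup\{k\}$ and each unordered pair of distinct $n,n'\in\mathcal M(k')$.

A sub-hypergraph is *valid* if it has an odd number of demand hyperedges at every receiver. Its adjacency blocks are $\mathbf A_1,\dots,\mathbf A_N\in\mathbb F^{K\times K}$, where $\mathbf A_n(k,k')$ is the parity of the number of its hyperedges that begin with $(k,k')$ and involve sender $n$. The *hyper-minrank* is the minimum of $\sum_n\operatorname{rank}\mathbf A_n$ over valid sub-hypergraphs.

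**Definition 2** (Limited coupling). A valid sub-hypergraph is *$t$-coupled* if, for every receiver, the hyperedges at that receiver involve at most $t$ senders in total. Let $h_t(\mathcal G)$ be the minimum of $\sum_n\operatorname{rank}\mathbf A_n$ over $t$-coupled valid sub-hypergraphs.

Thus $h_N(\mathcal G)$ is the hyper-minrank. To work with $h_t$, we describe it in terms of codes.

A scalar linear code is a list of subspaces $V_n\subseteq\mathbb F^K$, where the vectors of $V_n$ are supported on the messages stored at sender $n$. Sender $n$ transmits the inner products of the message vector with a basis of $V_n$, so the length is $\sum_n\dim V_n$. A *decoding vector* for receiver $k$ is a vector $c$ with $c(k)=1$ and support contained in $\mathcal R(k)\cup\{k\}$. The code is *$t$-coupled* if every receiver has a decoding vector in $V_T$ for some $T\subseteq[N]$ with $|T|\le t$. The set $T$ may depend on the receiver.

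**Lemma 1.** *The minimum length of a $t$-coupled code is $h_t(\mathcal G)$.*

*Proof.* We follow [7, Theorem 1] and keep track of the senders. Given a $t$-coupled valid sub-hypergraph, let $V_n$ be the row space of $\mathbf A_n$. The sum of the $k$-th rows of the blocks is a decoding vector for $k$, because each coupled hyperedge contributes twice. At most $t$ of these rows are nonzero.

Conversely, let $c=\sum_{n\in T}c_n$, with $c_n\in V_n$, be a decoding vector for $k$. For $k'\in\mathcal R(k)\cup\{k\}$, select $(k,k',n,n)$ whenever $c_n(k')=1$. This selects an odd number of demand hyperedges. For any other $k'$, the number of $n$ with $c_n(k')=1$ is even, and we pair these senders by coupled hyperedges. Row $k$ of $\mathbf A_n$ is then $c_n$ for $n\in T$ and zero otherwise. Hence $\operatorname{rank}\mathbf A_n\le\dim V_n$. ∎

**Remark 1.** The value $h_1(\mathcal G)$ is the optimum when coupled hyperedges are forbidden. Indeed, without them, any demand hyperedge $(k,k,n,n)$ makes row $k$ of $\mathbf A_n$ a decoding vector by itself.

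**Definition 3** (Cost of limited coupling). For $1\le t\le N$, let
$$\gamma(N,t)=\sup_{\mathcal G}\frac{h_t(\mathcal G)}{h_N(\mathcal G)},$$
where the supremum is over all instances with $N$ senders. Let $\gamma_d(N,t)$ be the same supremum over the instances in which every type has size at most $d$.

**Theorem 1.** *For all $1\le t\le N$, we have $\gamma(N,t)\le(N+1)/2$. If $N\to\infty$ and $t=o(N/\log^3N)$, then*
$$\gamma(N,t)=\left(\tfrac12+o(1)\right)N.$$

**Theorem 2.** *Let $1\le t\le N$ and $g=(N-t)^2/N$.*

*(a) For all such $N$ and $t$, we have $\gamma(N,t)=\Omega\big(1+g/\log(2+g)\big)$.*

*(b) For fixed $\delta>0$ and $t\ge\delta N$, we have $\gamma(N,t)=O_\delta\big(1+g/\log(2+g)\big)$.*

*(c) If $N\to\infty$ and $t=\omega(N\log\log N/\log N)$, then $\gamma(N,t)=o(N)$.*

*In particular, $\gamma(N,t)$ is bounded if and only if $N-t=O(\sqrt N)$.*

**Theorem 3.** *Fix $d\ge2$. For all $1\le t\le N$,*
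$$\gamma_d(N,t)=\Theta_d\big(\min\{N,(N/t)^{d-1}\}\big).$$
*If $N\to\infty$ with $t=o(N)$ and $(N/t)^{d-1}=o(N)$, then $\gamma_d(N,t)=(1+o(1))(N/t)^{d-1}$.*

## III. Upper Bounds on $\gamma(N,t)$

Fix an optimal unrestricted code. Suppose sender $n$ transmits $\ell_n$ bits, and put $\ell=\sum_n\ell_n=h_N(\mathcal G)$. If $\ell\le t$, then at most $t$ senders are active and the code is already $t$-coupled. We therefore assume $\ell>t$.

For $P\subseteq[K]$, let $y_n(P)\in\mathbb F^{\ell_n}$ be the transmission of sender $n$ with all messages outside $P$ set to zero. It can be computed by sender $n$, and also by any sender that stores all of $P$. It is zero if sender $n$ stores nothing in $P$. A receiver $k\in P$ that obtains $y_1(P),\dots,y_N(P)$ can decode with its original rule, ignoring the messages outside $P$. Each scheme below partitions the messages and delivers these vectors for each part.

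### A. Two building blocks

**Lemma 2** (Covering). *Suppose the type of every message in $P$ is contained in one of the sets $T_1,\dots,T_J\subseteq[N]$, each of size at most $t$. Then the receivers in $P$ can be served with $\sum_j\sum_{n\in T_j}\ell_n\le J\ell$ bits, each using at most $t$ senders.*

*Proof.* Partition $P$ into parts $P_j$ whose types lie in $T_j$. Each sender $n\in T_j$ transmits $y_n(P_j)$. For $n\notin T_j$, this vector is zero. ∎

The next lemma is the construction of [12] with no stragglers, written over an extension of $\mathbb F$.

**Lemma 3** (Relaying). *Suppose every message in $P$ is stored by at least $m$ senders of a set $H$. Let $z=\sum_{k\in P}x_kv_k$, with fixed $v_k\in\mathbb F^p$ and $p\ge1$. Then the senders in $H$ can each transmit at most $p/m+\log_2(2N)$ linearly encoded bits, so that $z$ is a linear function of these bits.*

*Proof.* Let $e=\lceil p/m+\log_2N\rceil$ and $\mathbb K=\mathbb F_{2^e}$, and embed $\mathbb F^p$ in $\mathbb K^m$. Choose distinct $\alpha_u\in\mathbb K$ for $u\in H$, and put $\xi_u=(1,\alpha_u,\dots,\alpha_u^{m-1})$. Any $m$ of these vectors span $\mathbb K^m$. We can therefore write $v_k=\sum_{u\in H}\lambda_{k,u}\xi_u$, with $\lambda_{k,u}=0$ unless $u$ stores $x_k$. Sender $u$ transmits $\zeta_u=\sum_kx_k\lambda_{k,u}\in\mathbb K$, and $z=\sum_u\zeta_u\xi_u$. ∎

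### B. Upper bound in Theorem 1

This refines the argument of [9, Proposition 3.1]. Number the senders so that $\ell_1\le\dots\le\ell_N$, and let $P_n=\{k:\max\mathcal M(k)=n\}$. Sender $n$ stores all of $P_n$, and $y_i(P_n)=0$ for $i>n$. So sender $n$ can serve $P_n$ alone by transmitting $y_1(P_n),\dots,y_n(P_n)$. The total length is
$$\sum_{n=1}^N\sum_{i\le n}\ell_i\le\sum_{n=1}^N\frac{n\ell}N=\frac{N+1}2\,\ell .$$
∎

### C. Proof of Theorem 2(b) and (c)

Put $s=N-t$. We may assume $s\ge1$.

**Step 1: $s\le N/5$.** Let $m=\max\{1,\lfloor\frac14\log_2g\rfloor\}$. Since $g\le s$, we have $m\le s$. Let $B$ consist of the $s$ senders with the shortest transmissions, so that $\sum_{n\in B}\ell_n\le s\ell/N$. Outside $B$, choose $2m$ disjoint blocks of $\lceil s/m\rceil$ senders each. Their union $H$ has size at most $4s$, so this is possible.

Let $P$ be the set of messages stored by at least $m$ senders of $H$. Every sender $n\notin B$ transmits $y_n(P)$. By Lemma 3, the senders in $H$ also relay $(y_n(P))_{n\in B}$. The receivers in $P$ can now ignore $B$.

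The type of every other message misses at least $m$ blocks. It therefore lies in the complement of a union of $m$ blocks, which has size at most $t$. There are $\binom{2m}m\le4^m-1$ such complements, and we apply Lemma 2. The total length is at most
$$4^m\ell+4s\left(\frac{s\ell}{Nm}+\log_2(2N)\right).$$
Divide by $\ell>4N/5$ and use $\log_2(2N)\le2\sqrt N$. This gives
$$\gamma(N,t)\le4^m+\frac{4g}m+10\sqrt g=O\left(1+\frac g{\log(2+g)}\right),$$
since $4^m\le4+\sqrt g$.

**Step 2: arbitrary $t<N$.** Put $q=\lceil N/t\rceil\ge2$. We show that
$$\gamma(N,t)=O\left(\frac{Nq\ln(6q)}{\ln N}\right).\tag{1}$$
Let $m=\lfloor\ln N/(2q\ln(6q))\rfloor$. If $m=0$, then (1) follows from the bound $(N+1)/2$. Otherwise put $D=mq$. Then $q\le D\le\ln N$ and $N\ge12^4$, so $t\ge N/\ln N\ge2D$.

Partition the senders into $q$ blocks of size at most $t$. Assign each message that has at least $m$ holders in some block to one such block. For the set $P$ assigned to a block, the block relays all of $(y_1(P),\dots,y_N(P))$ by Lemma 3. Over all blocks, this costs at most $N(\ell/m+\log_2(2N))$ bits.

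The remaining types have size less than $D$. Partition the senders into $2qD$ cells of size at most $N/(2qD)+1$. Each remaining type lies in a union of $D$ cells, and such a union has size at most $t/2+D\le t$. The number of these unions is at most
$$\binom{2qD}D\le(6q)^D\le\sqrt N.$$
By Lemma 2 and $\ell>N/q$,
$$\gamma(N,t)\le\frac Nm+q\log_2(2N)+\sqrt N=O(N/m).$$
This proves (1).

Part (c) follows from (1). For part (b), Step 1 covers $s\le N/5$. If $s>N/5$ and $t\ge\delta N$, then $g=\Theta(N)$ and $q=O_\delta(1)$, so (1) applies. ∎

### D. Upper bounds in Theorem 3

Suppose $J$ sets of size at most $t$ together contain every set of at most $d$ senders. Apply a uniformly random permutation of $[N]$ to these sets. The expected cost in Lemma 2 is then at most $Jt\ell/N$, so
$$\gamma_d(N,t)\le Jt/N.\tag{2}$$

If $t\ge d$, cut $[N]$ into at most $3dN/t$ pieces of size at most $\lfloor t/d\rfloor$, and take all unions of at most $d$ pieces. This gives $J\le(3dN/t)^d$. If $t<d$, then $(N/t)^{d-1}\ge N/d$, and the bound $(N+1)/2$ suffices. Together these prove $\gamma_d(N,t)=O_d(\min\{N,(N/t)^{d-1}\})$.

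Under the hypotheses of the asymptotic statement, both $t$ and $N/t$ tend to infinity. We use a standard finite-geometry covering (cf. [13]). Put $G=\lfloor\min\{\sqrt t,N/t\}\rfloor$ and $h=\lfloor t/G\rfloor$, and let $p$ be the least prime with $p\ge N/(Gh)$. Then $G\to\infty$, $p\ge G$ and $p=(1+o(1))N/t$.

Place the senders in cells $(i,y)$, with $0\le i<G$ and $y\in\mathbb F_p$, at most $h$ senders per cell. The cells with a given $i$ form a column. For each polynomial $f$ over $\mathbb F_p$ of degree less than $d$, take the union of the cells $(i,f(i))$. These $p^d$ sets have size at most $t$. By interpolation, they contain every set of at most $d$ senders from distinct columns.

For the other sets, cut each column into at most $3dp/G$ pieces of size at most $\lfloor t/d\rfloor$. A set with two senders in one column lies in one of at most $(3dp)^d/G=o(p^d)$ unions of at most $d$ pieces. Thus $J\le(1+o(1))(N/t)^d$, and (2) finishes the proof. ∎

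## IV. Lower Bounds on $\gamma(N,t)$

Fix $N$, $t$, $d$ and a real number $\Gamma>\gamma_d(N,t)$. We derive inequalities that $\Gamma$ must satisfy. Let $\Sigma$ be the family of nonempty subsets of $[N]$ of size at most $d$.

For a vector $v$ indexed by messages, let $\sigma(v)\subseteq\Sigma$ be the family of types of the messages in its support. For $\mathcal F\subseteq\Sigma$, let $v|_{\mathcal F}$ be the restriction of $v$ to the messages with type in $\mathcal F$. For a space $W$ of such vectors, put
$$W|_{\mathcal F}=\{v|_{\mathcal F}:v\in W\},\qquad W[\mathcal H]=\{v\in W:\sigma(v)\subseteq\mathcal H\}.$$

### A. Rigid decoding vectors

**Definition 4** (Rigidity). Given a code $V_1,\dots,V_N$, a *basic space* is a sum of spaces of the form $V_U[\mathcal H]$, with $U\subseteq[N]$ and $\mathcal H\subseteq\Sigma$. Given also $\rho>0$, write $\dim^*W=(\dim W)/\rho$. A vector $c$ is *rigid* if, for every basic space $W$ and every $\mathcal F\subseteq\sigma(c)$,
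$$c|_{\mathcal F}\in W|_{\mathcal F}\quad\Longrightarrow\quad\Big|\bigcup\mathcal F\Big|\le\dim^*W|_{\mathcal F}.\tag{3}$$

The number of basic spaces is bounded by a function of $N$ alone.

**Lemma 4** (Rigidity lemma). *There are a finite set of messages with types in $\Sigma$, a code $V_1,\dots,V_N$ on these messages, and a number $\rho>0$ such that:*

1. *$\sum_n\dim^*V_n<\Gamma N$;*
2. *every $S\in\Sigma$ belongs to $\sigma(c)$ for some rigid $c\in V_T$ with $|T|=t$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $\gamma_d(N,t)<(1-\varepsilon)\Gamma$. Let $r$ be a large integer, and put $\rho=(1-\varepsilon)r$ and $L=\gamma_d(N,t)Nr$.

**Step 1: the instance.** Let $E=E_1\oplus\dots\oplus E_N$, with each $E_n=\mathbb F^r$, and write $E_S=\bigoplus_{n\in S}E_n$. The messages are the triples
$$(S,a,b),\qquad S\in\Sigma,\quad a\in E_S,\quad b\in E,\quad\langle a,b\rangle=1.$$
Message $(S,a,b)$ has type $S$. Its receiver knows exactly those other messages $(S',a',b')$ for which $\langle a',b\rangle=1$.

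Let sender $n$ transmit $y_n=\sum a_nx_{(S,a,b)}\in E_n$, where the sum runs over the messages that it stores and $a_n$ is the component of $a$ in $E_n$. Receiver $(S,a,b)$ computes
$$\sum_n\langle y_n,b_n\rangle=\sum_{(S',a',b')}\langle a',b\rangle\,x_{(S',a',b')}$$
and decodes. Hence $h_N\le Nr$. By the definition of $\gamma_d$, there is a $t$-coupled code $V_1,\dots,V_N$ of length at most $L$. Property 1 holds because $L<\rho\Gamma N$.

**Step 2: removing small supports.** For $v\in V$ and $S\in\Sigma$, let
$$Q_S(v)=\{a\in E_S:\ v(S,a,b)\ne0\text{ for some }b\}.$$
Suppose $0<|Q_S(v)|<|E_S|/(2L)$ for some $v$ and $S$. Delete all messages $(S,a,b)$ with $a\in Q_S(v)$, together with their receivers, and restrict all vectors to the remaining messages. This lowers $\dim V|_{\{S\}}$ and does not affect the other types. Repeat as long as possible.

For each $S$ there are at most $L$ deletions, so more than half of the vectors $a\in E_S$ survive. Fix a nonzero survivor $a_S$. The restricted code is still $t$-coupled and still satisfies Property 1. Moreover,
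$$|Q_S(v)|\ge|E_S|/(2L)\qquad\text{for all }v\in V\text{ and }S\in\sigma(v).\tag{4}$$

**Step 3: choosing the receivers.** Fix a nonempty $\mathcal F\subseteq\Sigma$ and a vector $v\in V|_{\mathcal F}$ with $\sigma(v)=\mathcal F$. Call $b\in E$ *compatible* with $v$ if $\langle a,b\rangle=1$ for all $S\in\mathcal F$ and all $a\in Q_S(v)$.

By (4), the span of $Q_S(v)$ has codimension at most $\log_2(2L)$ in $E_S$. The sets $Q_S(v)$, for $S\in\mathcal F$, therefore span a space of dimension at least $r|\bigcup\mathcal F|-2^N\log_2(2L)$. So a uniformly random $b$ is compatible with $v$ with probability at most
$$(2L)^{2^N}\,2^{-r|\bigcup\mathcal F|}.$$

Call $b$ *bad* if there are a nonempty $\mathcal F$ and a basic space $W$ with $\dim W|_{\mathcal F}<\rho|\bigcup\mathcal F|$, such that $b$ is compatible with some $v\in W|_{\mathcal F}$ having $\sigma(v)=\mathcal F$. For each pair $(\mathcal F,W)$, there are fewer than $2^{\rho|\bigcup\mathcal F|}$ choices of $v$. A union bound gives
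$$\Pr[b\text{ is bad}]\le C_N\,(2L)^{2^N}\,2^{-\varepsilon r},$$
where $C_N$ depends only on $N$. Since $L$ is linear in $r$, this is less than $1/2$ for large $r$.

Exactly half of all $b$ satisfy $\langle a_S,b\rangle=1$, so one of them is not bad. Let $c\in V_T$ be a decoding vector of the receiver $(S,a_S,b)$, and enlarge $T$ to size $t$. Then $S\in\sigma(c)$. Every message $(S',a',b')$ in the support of $c$ satisfies $\langle a',b\rangle=1$. Hence $b$ is compatible with $c|_{\mathcal F}$ for every nonempty $\mathcal F\subseteq\sigma(c)$. As $b$ is not bad, (3) holds. ∎

From now on we work with the code given by Lemma 4. Put $w_n=\dim^*V_n$ and $w(U)=\sum_{n\in U}w_n$, so that $w([N])<\Gamma N$.

For a rigid $c\in V_T$, fix a decomposition $c=\sum_{n\in T}c_n$ with $c_n\in V_n$. For $U\subseteq T$, put $c_U=\sum_{n\in U}c_n$. Since $c_n$ vanishes on the types that do not contain $n$,
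$$c\text{ and }c_U\text{ agree on every type }S\text{ with }S\cap T=U.\tag{5}$$

### B. Peeling and counting

**Lemma 5** (Peeling). *Let $W\subseteq V$ be a subspace, and let $\nu$ be a finite nonnegative measure on $\Sigma$. There is a family $\mathcal A\subseteq\Sigma$, containing every type of measure zero, such that $\nu(\mathcal A)\le\dim^*W$ and*
$$\dim^*W[\mathcal H]\big|_{\Sigma\setminus\mathcal A}\le\nu(\mathcal H\setminus\mathcal A)\qquad\text{for all }\mathcal H\subseteq\Sigma.$$

*Proof.* Take $\mathcal A$ maximal under inclusion subject to $\dim^*W[\mathcal A]\ge\nu(\mathcal A)$. The empty family satisfies this condition, so $\mathcal A$ exists, and maximality forces it to contain the types of measure zero. Maximality also gives
$$\dim^*W[\mathcal A\cup\mathcal H]-\dim^*W[\mathcal A]\le\nu(\mathcal H\setminus\mathcal A).$$
The left side equals $\dim^*W[\mathcal A\cup\mathcal H]|_{\Sigma\setminus\mathcal A}$, and $W[\mathcal H]\subseteq W[\mathcal A\cup\mathcal H]$. ∎

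For a nonempty $\Lambda\subseteq[N]$, let $X_1,\dots,X_d$ be independent and uniform in $\Lambda$. Let $\mu$ be the distribution of the type $\{X_1,\dots,X_d\}$. Given $\mathcal B\subseteq\Sigma$, a rigid $c\in V_T$ and $U\subseteq T$, put
$$\mathcal F_U=\{S\in\mathcal B\cap\sigma(c):S\cap T=U\}.$$

**Lemma 6** (Counting). *Let $\mu(\mathcal B)>0$ and $z\ge0$. Suppose that $|(\bigcup\mathcal F_U)\setminus T|\le z$ for every $T$ of size $t$, every rigid $c\in V_T$ and every $U\subseteq T$. Then*
$$\Gamma\ \ge\ \mu(\mathcal B)\,\frac{|\Lambda|}N\left(\frac{|\Lambda|}{t+z}\right)^{d-1}.$$

*Proof.* Apply Lemma 5 to $V$ with $\nu=\Gamma N\,\mu(\,\cdot\mid\mathcal B)$. Since $\nu(\mathcal A)\le\dim^*V<\nu(\Sigma)$, some type $S$ lies outside $\mathcal A$. By Lemma 4, there is a rigid $c\in V_T$ with $|T|=t$ and $S\in\sigma(c)$.

Put $\mathcal F=\sigma(c)\setminus\mathcal A$ and $f=|\bigcup\mathcal F|\ge1$. Every type in $\mathcal F$ has positive $\nu$-measure, so $\mathcal F\subseteq\mathcal B$. By (3) with $W=V[\sigma(c)]$, followed by Lemma 5,
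$$f\le\nu(\mathcal F)=\Gamma N\,\frac{\mu(\mathcal F)}{\mu(\mathcal B)}.\tag{6}$$

We count in two ways the $d$-tuples whose set of entries lies in $\mathcal F$. First, there are at most $f^d$ of them. Second, choose the $j$ positions whose entries lie in $T$, and choose those entries. This determines $U$, and each remaining entry then has at most $z$ possible values. The count is therefore at most $\sum_j\binom djt^jz^{d-j}=(t+z)^d$.

The two bounds give $\mu(\mathcal F)\le f(t+z)^{d-1}/|\Lambda|^d$. Substitute this in (6) and cancel $f$. ∎

Each lower bound now follows from a choice of $\Lambda$ and $\mathcal B$.

### C. Proof of Theorem 2(a)

Take $\Lambda=[N]$ and $\mathcal B=\{S\in\Sigma:w(S)\le2d\Gamma\}$. The mean of $w(S)$ under $\mu$ is at most $d\Gamma$, so $\mu(\mathcal B)\ge1/2$ by Markov's inequality.

If $\mathcal F_U$ is nonempty, then $w(U)\le2d\Gamma$. By (5) and (3) with $W=V_U$, we have $|\bigcup\mathcal F_U|\le2d\Gamma$. Lemma 6 yields
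$$2\Gamma\ge\left(\frac N{t+2d\Gamma}\right)^{d-1}.\tag{7}$$

Now set $\Gamma=2\gamma(N,t)$, which exceeds $\gamma_d(N,t)$ for every $d$, and put $s=N-t$. If $s<8\Gamma$, then $\Gamma>g/8$.

Otherwise take $d=\lfloor s/(4\Gamma)\rfloor\ge2$. Then $d-1\ge s/(12\Gamma)$ and $t+2d\Gamma\le N-s/2$. From (7),
$$\ln(2\Gamma)\ge(d-1)\frac s{2N}\ge\frac g{24\Gamma}.$$
In both cases $\Gamma=\Omega(g/\log(2+g))$. Since also $\gamma(N,t)\ge1$, part (a) follows. ∎

### D. Lower bound in Theorem 1

Fix $\varepsilon\in(0,1)$ and let $N$ be large. Take $d=\lceil\ln N\rceil$ and $\Gamma=\gamma(N,t)+\frac12$. By Section III-B, $\Gamma\le N$. We claim that
$$\text{every }\Lambda\subseteq[N]\text{ with }|\Lambda|\ge\varepsilon N\text{ contains a sender }u\text{ with }w_u>(1-\varepsilon)|\Lambda|.\tag{8}$$
Suppose instead that $w_u\le(1-\varepsilon)|\Lambda|$ for all $u$ in such a set $\Lambda$.

**Step 1: the family $\mathcal B$.** For $u\in\Lambda$, let $\mu_u$ be the distribution of $\{u,X_2,\dots,X_d\}$. Apply Lemma 5 to $V_u$ with $\nu=2d|\Lambda|\mu_u$. This gives a family $\mathcal A_u$ with $\mu_u(\mathcal A_u)\le1/(2d)$. Put
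$$\mathcal B=\{S\in\Sigma:\ S\subseteq\Lambda,\text{ and }S\notin\mathcal A_u\text{ for all }u\in S\}.$$
Conditional on $X_i=u$, the random type has distribution $\mu_u$. A union bound over $i\in[d]$ gives $\mu(\mathcal B)\ge1/2$.

**Step 2: each sender's contribution has small support.** Let $c\in V_T$ be rigid, with $|T|=t$, and let $u\in T\cap\Lambda$. The types that meet $T\setminus\{u\}$ have $\mu_u$-measure at most $dt/|\Lambda|$.

Every other type in $\sigma(c_u)$ satisfies $S\cap T=\{u\}$, so by (5) it belongs to $\sigma(c)$. By (3) with $W=V_u$, the union of these types has size at most $w_u\le(1-\varepsilon)|\Lambda|$. Their $\mu_u$-measure is therefore at most $(1-\varepsilon)^{d-1}$. Altogether,
$$\mu_u(\sigma(c_u))\le\frac{dt}{|\Lambda|}+(1-\varepsilon)^{d-1}.\tag{9}$$

**Step 3: combining the senders.** Suppose $\mathcal F_U$ is nonempty. Then $U\subseteq\Lambda$ and $|U|\le d$, and $\mathcal F_U$ is disjoint from $\mathcal A_u$ for every $u\in U$. The basic space $W=\sum_{u\in U}V_u[\sigma(c_u)]$ contains $c_U$. By (5), (3), Lemma 5 and (9),
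$$\Big|\bigcup\mathcal F_U\Big|\le\sum_{u\in U}2d|\Lambda|\,\mu_u(\sigma(c_u))\le2d^3t+2d^2(1-\varepsilon)^{d-1}N.$$
Call the right side $z$. Since $t=o(N/\log^3N)$, we have $t+z=o(N)$. So for large $N$, uniformly in $\Lambda$, the ratio $|\Lambda|/(t+z)$ is at least $e^2$. Lemma 6 now gives
$$\Gamma\ge\frac\varepsilon2\,e^{2(d-1)}\ge\frac{\varepsilon N^2}{2e^2}>N.$$
This is a contradiction, and (8) follows.

**Step 4: summing.** Order the senders so that $w_1\le\dots\le w_N$. Applying (8) to $\Lambda=[i]$ gives $w_i>(1-\varepsilon)i$ for all $i\ge\varepsilon N$. Hence
$$\Gamma N>(1-\varepsilon)\sum_{\varepsilon N\le i\le N}i\ \ge\ (1-\varepsilon)(1-\varepsilon^2)\frac{N^2}2.$$
As $\varepsilon$ is arbitrary, $\gamma(N,t)\ge(\frac12-o(1))N$. ∎

### E. Lower bounds in Theorem 3

We prove that for every $\kappa\in(0,1)$,
$$\gamma_d(N,t)\ge\min\left\{\frac{\kappa^2N}{d^22^d},\ (1-\kappa)^d\Big(\frac Nt\Big)^{d-1}\right\}.\tag{10}$$
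Taking $\kappa=1/2$ gives the order of growth. Taking $\kappa$ fixed and arbitrarily small gives the asymptotic statement. To prove (10), it suffices to show that $\Gamma\le\kappa^2N/(d^22^d)$ implies $\Gamma\ge(1-\kappa)^d(N/t)^{d-1}$, and then let $\Gamma$ decrease to $\gamma_d(N,t)$.

**Step 1: exceptional senders.** For $U\subseteq[N]$ and $Y\subseteq[N]\setminus U$, let $W_U(Y)$ be the space of vectors in $V_U$ that vanish on every type $S\supsetneq U$ with $S\cap Y=\emptyset$. This is a basic space, and it grows with $Y$.

Choose $Y_U\subseteq[N]\setminus U$ maximal under inclusion subject to $\dim^*W_U(Y_U)\ge\kappa|Y_U|$. Then $|Y_U|\le w(U)/\kappa$. By maximality,
$$\dim^*W_U(Y)-\dim^*W_U(Y_U)\le\kappa\,|Y\setminus Y_U|\qquad\text{for all }Y_U\subseteq Y\subseteq[N]\setminus U.\tag{11}$$

Take $\Lambda=[N]$ and
$$\mathcal B=\{S\in\Sigma:\ S\cap Y_U=\emptyset\text{ for all }U\subseteq S\}.$$
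If the random type is not in $\mathcal B$, then there are $I\subseteq[d]$ and $i\notin I$ such that $X_i\in Y_U$, where $U=\{X_j:j\in I\}$. For fixed $I$ and $i$, this has probability at most $\mathbb E[w(U)]/(\kappa N)\le d\Gamma/(\kappa N)$. There are at most $d2^d$ pairs $(I,i)$, so $\mu(\mathcal B)\ge1-\kappa$.

**Step 2: bounding $z$.** Let $c\in V_T$ be rigid, with $|T|=t$, and let $U\subseteq T$. Put
$$\mathcal F=\{S\in\sigma(c):\ S\cap T=U,\ S\ne U,\ S\cap Y_U=\emptyset\},\qquad Z=\Big(\bigcup\mathcal F\Big)\setminus T.$$
Then $\mathcal F_U\subseteq\mathcal F\cup\{U\}$, so $(\bigcup\mathcal F_U)\setminus T\subseteq Z$.

Let $Y=Y_U\cup(T\setminus U)\cup Z$. We claim that $c_U\in W_U(Y)$. A type $S\supsetneq U$ that misses $Y$ satisfies $S\cap T=U$. If $c_U$ were nonzero on $S$, then (5) would give $S\in\mathcal F$. The nonempty set $S\setminus U$ would then lie in $Z\subseteq Y$, which is impossible. This proves the claim.

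Every vector of $W_U(Y_U)$ vanishes on $\mathcal F$. By (5), (3) and (11),
$$|Z|\le\dim^*W_U(Y)\big|_{\mathcal F}\le\dim^*W_U(Y)-\dim^*W_U(Y_U)\le\kappa(t+|Z|).$$
Lemma 6 therefore applies with $t+z=t/(1-\kappa)$. It gives $\Gamma\ge(1-\kappa)^d(N/t)^{d-1}$, which proves (10). ∎

## V. Conclusions

Pairwise coupled hyperedges describe every binary scalar linear multi-sender index code, but in the worst case a receiver must use them to tie together almost all senders. A constant-factor approximation of the hyper-minrank is possible on every instance exactly when each receiver is required to ignore only $O(\sqrt N)$ senders. With at most $d$ copies of each message, for fixed $d$, a constant fraction of the senders suffices. Covering designs are then asymptotically optimal in the range stated in Theorem 3.

*Future directions.* The following questions remain open.

- Theorems 1 and 2(c) place the transition from cost $\Theta(N)$ to cost $o(N)$ between $t\approx N/\log^3N$ and $t\approx N\log\log N/\log N$. Where exactly does it occur?
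- The instances in Lemma 4 have a number of receivers that is at least exponential in $N$. Do the same lower bounds hold with polynomially many receivers?
- Lemma 4 counts vectors in a scalar linear code, so our lower bounds do not cover vector linear or nonlinear codes. Can such codes reduce the cost?

## Appendix: Illustrative Example

We give a small instance on which the bound $(N+1)/2$ is attained for $t=1$. It shows the quadratic phenomenon of [9] with only $N$ senders.

The messages are indexed by the $K=\binom{N+1}2$ pairs from $\{0,1,\dots,N\}$. Sender $n\in[N]$ stores the pairs that contain $n$. For $i<j$, receiver $\{i,j\}$ knows all other pairs with exactly one element in $\{i+1,\dots,j\}$.

Let each sender transmit the sum of its messages. Receiver $\{i,j\}$ adds the transmissions of senders $i+1,\dots,j$. Each pair inside this interval cancels through a coupled hyperedge. What remains is $x_{\{i,j\}}$ plus known messages, so $h_N\le N$.

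For example, with $N=3$ the transmissions are
$$x_{01}+x_{12}+x_{13},\qquad x_{02}+x_{12}+x_{23},\qquad x_{03}+x_{13}+x_{23}.$$
Receiver $\{0,2\}$ adds the first two, which cancels $x_{12}$. It then removes $x_{01}$, $x_{13}$ and $x_{23}$, which it knows.

Now order the messages $\{n,m\}$ of sender $n$ by the residue $(m-n)\bmod(N+1)$. Checking the cases $m>n$ and $m<n$ shows that, among these messages, receiver $\{n,m\}$ knows exactly the earlier ones. The decoding vectors of the receivers served by sender $n$ alone are therefore triangular, and hence linearly independent. So a $1$-coupled code needs one bit per receiver, and $h_1=K$.

It follows that $h_1/h_N\ge(N+1)/2$. With Theorem 1, this gives $\gamma_2(N,1)=\gamma(N,1)=(N+1)/2$.
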